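\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ps}[1]{\langle #1 \rangle}
\newcommand{\Dm}{\mathcal{D}_m}
\newcommand{\Lm}{\mathcal{L}_m}

\title{A Primal Proof of the Multi-Class Radius-Margin Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The radius-margin bound makes it possible to tune a support vector machine
without running a leave-one-out procedure. Monfrini and Guermeur extended it to
the $Q$-category hard margin machine of Lee, Lin and Wahba by perturbing the
solutions of two dual problems. This report gives a short proof of their theorem
that uses neither a dual problem nor Lagrange multipliers: the leave-one-out
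solutions are added up into one feasible direction for the original training
problem. The proof lowers the factor $Q^2$ of the bound to $2(Q-1)$. When every
category is represented in the training set, a separate refinement removes this
factor altogether, as Monfrini and Guermeur conjectured.

\medskip\noindent
\textbf{Keywords:} multi-class SVMs, leave-one-out error, radius-margin bound,
feasible directions.
\end{abstract}

\section{Introduction}

The leave-one-out error is a natural criterion for choosing the hyperparameters
of a support vector machine (SVM), but computing it takes one training per
example. This motivates upper bounds that can be read off a single trained
machine, such as the radius-margin bound \cite{Vap98} and the span bound
\cite{VapCha00}. Their use in model selection is studied in
\cite{ChaVapBouMuk02}. Monfrini and Guermeur \cite{MonGue08} proved a
radius-margin bound for the hard margin version of the multi-class SVM (M-SVM) of
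Lee, Lin and Wahba \cite{LeeLinWah04}, and applied it, through a change of
kernel, to their quadratic loss machine.\footnote{A journal version appeared as
\cite{GueMon11}. We have not consulted its full text; the statement numbers and
constants quoted here are those of \cite{MonGue08}.}
Their proof follows Vapnik's. It derives the Wolfe dual and, for each
leave-one-out error, builds two feasible perturbations of dual solutions. It then
compares the dual objective values and optimizes a step size, which bounds a
Lagrange multiplier from below. The Kuhn-Tucker conditions finally relate the sum
of the multipliers to the margins. The recent short proof of Raginsky and Recht
\cite{RagRec26}, which treats the bi-class machine without bias, also rests on
strong duality and two dual perturbations.

In this report, all these steps are replaced by one observation on the primal
problem. Deleting an example moves the solution in a direction that can violate
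only the constraints of that example. Once these moves are normalized, their sum
violates each active constraint by at most one unit, and adding the solution
itself repairs all the violations at once. The resulting direction is feasible,
so the norm cannot decrease along it, and this yields the bound.

Some ingredients come from earlier work. Controlling a leave-one-out error by the
distance between two solutions is the principle of stability analysis
\cite{BouEli02,Zha03}. Handling the biases with one active constraint per
category is the primal counterpart of a step in the proof of Lemma~2 of
\cite{MonGue08}. Averages of solutions with deleted constraints are studied, with
Kuhn-Tucker coefficients and for the bi-class machine without bias, by Hanneke
and Kontorovich \cite{HanKon26}. We do not know of an earlier use of the feasible
direction described above.

Section~\ref{sec:msvm} defines the machine and its margins.
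Section~\ref{sec:bound} proves the bound. Section~\ref{sec:sharp}, on which that
proof does not depend, establishes the conjectured improvement.
Section~\ref{sec:conclusion} concludes.

\section{Multi-Class SVMs}
\label{sec:msvm}

\subsection{The learning problem}

Let $Q \geq 3$ and let $\{(x_i,y_i) : 1 \leq i \leq m\}$ be a training set in
which each of the categories $1,\dots,Q$ is represented
(Remark~\ref{rem:degenerate} relaxes both assumptions). The kernel enters only
through the feature vectors $z_i = \Phi(x_i)$, which may be arbitrary points of a
real Hilbert space $E$. Let $\Dm$ be the diameter of the smallest ball containing
them.

Let $\mathcal{H}$ be the vector space of the functions
$f = (f_k)_{1 \leq k \leq Q}$ on $E$ with affine components
$f_k(z) = \ps{w_k,z} + b_k$ such that $\sum_k f_k = 0$. An example is correctly
classified by $f$ if $f_{y_i}(z_i) > f_k(z_i)$ for all $k \neq y_i$, so that ties
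count as errors. Inner products and norms of functions ignore the biases:
\[
\ps{f,f'} = \sum_{k=1}^Q \ps{w_k,w'_k}, \qquad
\|f\|^2 = \ps{f,f}, \qquad \|f_k\| = \|w_k\|.
\]
By the Cauchy-Schwarz inequality, for all $i$, $j$ and $k$,
\begin{equation}
\label{eq:lip}
|f_k(z_i) - f_k(z_j)| \leq \Dm \|f_k\|.
\end{equation}

\subsection{The M-SVM of Lee, Lin and Wahba}

\begin{problem}[Hard margin M-SVM trained on $I \subseteq \{1,\dots,m\}$]
\label{pb:primal}
\[
\min_{f \in \mathcal{H}} \|f\|^2
\qquad \text{s.t.} \qquad
f_k(z_i) \leq -1, \quad (i \in I),\ (k \neq y_i).
\]
\end{problem}

The right-hand side of the constraints is $-1/(Q-1)$ in
\cite{LeeLinWah04,MonGue08}. We have multiplied the functions by $Q-1$, which
changes neither the decisions nor the separating hyperplanes. Since its
components sum to zero, a feasible function satisfies
\begin{equation}
\label{eq:gap}
f_{y_i}(z_i) \geq Q-1 \quad \text{and} \quad f_{y_i}(z_i) - f_k(z_i) \geq Q,
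\qquad (i \in I),\ (k \neq y_i).
\end{equation}
We need only two facts about optimal solutions.

\begin{proposition}
\label{prop:opt}
Let $f$ be an optimal solution of Problem~\ref{pb:primal}.
\begin{itemize}
\item[(a)] For every feasible $f'$, we have $\ps{f, f'-f} \geq 0$.
\item[(b)] If at least two categories occur in $I$, then for every $k$ there is
an $i \in I$ such that $y_i \neq k$ and $f_k(z_i) = -1$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The feasible set is convex, so $\|f + t(f'-f)\|^2$ is minimal over
$t \in [0,1]$ at $t=0$. Its derivative there is $2\ps{f,f'-f}$.

(b) If this fails for some $k$, add $(Q-1)\varepsilon$ to $b_k$ and subtract
$\varepsilon$ from the other biases. For small $\varepsilon>0$, all the
constraints become strict, and they still hold after multiplication by a factor
slightly less than $1$. Optimality forces $\|f\|=0$. But a constant function
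cannot satisfy (\ref{eq:gap}) for two categories.
\end{proof}

From now on, Problem~\ref{pb:primal} is assumed feasible for the whole training
set. We denote by $h$ an optimal solution for that set, and by $h^p$ an optimal
solution when example $p$ is deleted. Let $\mathcal{E}$ be the set of the indices
$p$ such that $h^p$ misclassifies example $p$. The number of leave-one-out errors
is $\Lm = |\mathcal{E}|$.

\subsection{Geometrical margins}

\begin{definition}[Geometrical margins, after \cite{MonGue08}]
Let $w_1,\dots,w_Q$ be the weight vectors of $h$. For $k<l$, set
\[
1 + d_{\mathrm{LLW},kl}
= \frac{1}{Q} \min_{i:\, y_i \in \{k,l\}} |h_k(z_i) - h_l(z_i)|,
\qquad
\gamma_{kl} = \frac{Q\,(1 + d_{\mathrm{LLW},kl})}{\|w_k - w_l\|}.
\]
\end{definition}

Thus $\gamma_{kl}$ is the distance from the hyperplane $h_k = h_l$ to the nearest
example of category $k$ or $l$. The unit $Q$ is the gap guaranteed by
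(\ref{eq:gap}). It is the value $d_{\mathrm{LLW}} = Q/(Q-1)$ adopted in
\cite{MonGue08}, expressed in our scaling. Since
$\sum_{k<l} \|w_k-w_l\|^2 = Q\sum_k \|w_k\|^2 - \|\sum_k w_k\|^2$ and
$\sum_k w_k = 0$, the margin term of the bound is
\begin{equation}
\label{eq:Gamma}
\Gamma := \sum_{k<l}
\left( \frac{1 + d_{\mathrm{LLW},kl}}{\gamma_{kl}} \right)^2
= \frac{\|h\|^2}{Q}.
\end{equation}

\section{Multi-Class Radius-Margin Bound on the Leave-One-Out Error}
\label{sec:bound}

For a bi-class machine with margin $\gamma$, Vapnik's bound is
$\Lm \leq \Dm^2/\gamma^2$. Its multi-class extension, Theorem~2 of
\cite{MonGue08}, is $\Lm \leq Q^2 \Dm^2 \Gamma$. Both are derived from a ``key
lemma'' on the multipliers of one example. The lemma that takes its place here
deals with all the deleted examples together.

\subsection{Primal key lemma}

Let $g^p = h^p - h$ be the move caused by deleting example $p$, and let
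\[
A_k = \{ i : y_i \neq k,\ h_k(z_i) = -1 \}
\]
index the active constraints on $h_k$. As $h^p$ satisfies the constraints of
every example other than $p$,
\begin{equation}
\label{eq:sign}
g^p_k(z_i) \leq 0, \qquad (i \in A_k \setminus \{p\}).
\end{equation}

\begin{lemma}[Primal key lemma]
\label{lem:key}
Let $P \subseteq \{1,\dots,m\}$ and let $(s_p)_{p \in P}$ be positive numbers
such that $g^p_k(z_p) \leq s_p$ whenever $p \in P \cap A_k$. Then
\[
\sum_{p \in P} \frac{\|g^p\|^2}{s_p} \leq \|h\|^2.
\]
\end{lemma}

\begin{proof}
Consider the direction
\[
u = h + \sum_{p \in P} \frac{g^p}{s_p}.
\]
If $i \in A_k$, then $u_k(z_i) \leq 0$: the function $h$ contributes $-1$, the
term $p=i$ (if present) at most $1$, and the other terms are nonpositive by
(\ref{eq:sign}). The remaining constraints are strict at $h$, so
$h + \varepsilon u$ is feasible for small $\varepsilon > 0$, and
Proposition~\ref{prop:opt}(a) gives $\ps{h,u} \geq 0$. Applied to the optimum
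$h^p$ and the feasible function $h$, it also gives $\ps{h^p,g^p} \leq 0$, that
is, $\ps{h,g^p} \leq -\|g^p\|^2$. Hence
\[
0 \leq \ps{h,u} \leq \|h\|^2 - \sum_{p \in P} \frac{\|g^p\|^2}{s_p}. \qedhere
\]
\end{proof}

\subsection{Multi-class radius-margin bound}

Since $2(Q-1) < Q^2$, the following statement contains Theorem~2 of
\cite{MonGue08}.

\begin{theorem}[Multi-class radius-margin bound]
\label{th:main}
The number of leave-one-out errors of the $Q$-category hard margin M-SVM of Lee,
Lin and Wahba satisfies
\[
\Lm \leq 2(Q-1)\, \Dm^2 \sum_{k<l}
\left( \frac{1 + d_{\mathrm{LLW},kl}}{\gamma_{kl}} \right)^2 .
\]
\end{theorem}

\begin{proof}
Let $p \in \mathcal{E}$ and let $s_p$ be the sum of the positive components of
the vector $g^p(z_p)$. Its negative components then sum to $-s_p$. There is an
$n \neq y_p$ such that $h^p_n(z_p) \geq h^p_{y_p}(z_p)$, so (\ref{eq:gap}),
applied to $h$, gives
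\begin{equation}
\label{eq:error}
Q \leq g^p_n(z_p) - g^p_{y_p}(z_p) \leq 2 s_p.
\end{equation}
For each $k$, Proposition~\ref{prop:opt}(b) provides an $i$ such that
$h^p_k(z_i) = -1 \geq h_k(z_i)$. Thus $g^p_k(z_i) \geq 0$ and, by (\ref{eq:lip}),
\begin{equation}
\label{eq:lower}
- g^p_k(z_p) \leq \Dm \|g^p_k\|.
\end{equation}
Sum this over the negative components of $g^p(z_p)$, of which there are at most
$Q-1$. The Cauchy-Schwarz inequality yields $s_p^2 \leq (Q-1) \Dm^2 \|g^p\|^2$.
By (\ref{eq:error}) and Lemma~\ref{lem:key},
\[
\frac{Q}{2}\, \Lm \leq \sum_{p \in \mathcal{E}} s_p
\leq (Q-1) \Dm^2 \sum_{p \in \mathcal{E}} \frac{\|g^p\|^2}{s_p}
\leq (Q-1) \Dm^2 \|h\|^2 .
\]
In view of (\ref{eq:Gamma}), this is the stated bound.
\end{proof}

\begin{remark}
\label{rem:degenerate}
With $\Gamma$ read as $\|h\|^2/Q$, Theorem~\ref{th:main} holds for every
$Q \geq 2$ as soon as two categories are represented. The only new case is that
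deleting $p$ leaves a single category $c \neq y_p$. Every optimal $h^p$ is then
constant and predicts $c$, so we may take $h^p_k = -1$ for $k \neq c$ and
$h^p_c = Q-1$. Then $g^p_k(z_i) \geq 0$ for $k \neq c$ and $i \neq p$, while
$g^p_c(z_p) \geq 0$. Hence (\ref{eq:lower}) still holds, and the rest of the
proof is unchanged.
\end{remark}

\section{Improvement of the Bound by a Factor $Q^2$}
\label{sec:sharp}

The conclusion of \cite{MonGue08} conjectures that the factor $Q^2$ can be
dropped. This also follows from Lemma~\ref{lem:key}, if each $z_p$ is compared
with a centroid of support vectors instead of a single one. Comparing a support
vector with combinations of the others is the idea behind the span bound
\cite{VapCha00}.

\begin{theorem}[Improved multi-class radius-margin bound]
\label{th:sharp}
If every category is represented in the training set, then
\[
\Lm \;\leq\; Q + \sqrt{\frac{Q-1}{2Q}}\; \Dm^2\, \Gamma \;\leq\; \Dm^2\, \Gamma .
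\]
\end{theorem}

\begin{proof}
Set $\theta = \sqrt{(Q-1)/Q}$. Every $f \in \mathcal{H}$ satisfies
$\|f_k\| \leq \theta \|f\|$, because
$\|f_k\|^2 = \|\sum_{l \neq k} f_l\|^2 \leq (Q-1)(\|f\|^2 - \|f_k\|^2)$.

The sets $A_k$ are nonempty by Proposition~\ref{prop:opt}(b). Let $q$ be the
number of indices $k$ for which $A_k$ is a singleton, and let $P$ be
$\mathcal{E}$ with the elements of these singletons removed, so that
$|P| \geq \Lm - q$. For $p \in P$, every set $A_k \setminus \{p\}$ is nonempty.
Hence $g^p_k(z_p) \leq \Dm \|g^p_k\|$ for all $k$, by (\ref{eq:sign}) and
(\ref{eq:lip}). Together with (\ref{eq:error}) and (\ref{eq:lower}), this gives
\begin{equation}
\label{eq:far}
Q \leq \Dm \left( \|g^p_n\| + \|g^p_{y_p}\| \right)
\leq \sqrt{2}\, \Dm \|g^p\|.
\end{equation}

For $p \in P$, there is a $k$ such that $p \in A_k$ and $g^p_k(z_p) > 0$.
Otherwise, Lemma~\ref{lem:key} would apply to $\{p\}$ with an arbitrarily small
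weight and give $\|g^p\| = 0$, contradicting (\ref{eq:far}). Thus
\[
t_p = \max_{k:\, p \in A_k} g^p_k(z_p) > 0.
\]
Assigning each $p$ to one index $k$ that attains this maximum splits $P$ into
sets $P_k \subseteq A_k$, of which at most $Q-q$ are nonempty.

Suppose that $N = |P_k| \geq 2$. Let $\bar z$ be the centroid of the points
$(z_p)_{p \in P_k}$ and let $r_p = \|z_p - \bar z\|$. For $p \in P_k$,
(\ref{eq:sign}) gives $g^p_k(\bar z) \leq t_p/N$, whence
\begin{equation}
\label{eq:centroid}
\frac{N-1}{N}\, t_p \leq g^p_k(z_p) - g^p_k(\bar z)
\leq \theta\, \|g^p\|\, r_p .
\end{equation}
In particular, $r_p > 0$. The centroid minimizes the sum of the squared
distances, so $\sum_{p \in P_k} r_p^2 \leq N \Dm^2/4$. By the Cauchy-Schwarz
inequality, $\sum_{p \in P_k} r_p \leq N\Dm/2$, and then
$\sum_{p \in P_k} 1/r_p \geq 2N/\Dm$. From (\ref{eq:far}) and
(\ref{eq:centroid}), we obtain
\[
\sum_{p \in P_k} \frac{\|g^p\|^2}{t_p}
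\geq \frac{Q}{\sqrt{2}\,\Dm} \cdot \frac{N-1}{\theta N}
\sum_{p \in P_k} \frac{1}{r_p}
\geq \frac{\sqrt{2}\, Q}{\theta\, \Dm^2}\, (N-1).
\]
The inequality between the two extreme terms is also true for $N=1$. Summing over
the nonempty sets $P_k$ and applying Lemma~\ref{lem:key} with the weights $t_p$,
we get
\[
Q\, \Gamma = \|h\|^2
\geq \frac{\sqrt{2}\, Q}{\theta\, \Dm^2} \bigl( |P| - (Q-q) \bigr)
\geq \frac{\sqrt{2}\, Q}{\theta\, \Dm^2}\, (\Lm - Q),
\]
which is the first inequality of the theorem.

Finally, $h_k$ is at least $Q-1$ on category $k$ and at most $-1$ on the other
categories. By (\ref{eq:lip}), $\Dm \|h_k\| \geq Q$ for every $k$, so that
$\Dm^2 \Gamma \geq Q^2$. Since $\theta/\sqrt{2} \leq \theta^2$,
\[
Q + \frac{\theta}{\sqrt{2}}\, \Dm^2 \Gamma
\leq \left( \frac{1}{Q} + \frac{Q-1}{Q} \right) \Dm^2 \Gamma
= \Dm^2 \Gamma. \qedhere
\]
\end{proof}

\section{Conclusions and Future Work}
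\label{sec:conclusion}

The radius-margin bound of Monfrini and Guermeur follows, with a smaller
constant, from one feasible direction of the primal problem and the
Cauchy-Schwarz inequality. The same direction gives the improvement that they
conjectured. Both results hold for arbitrary feature vectors, and therefore for
the kernel $\kappa(x_i,x_j) + \delta_{i,j}/(2C)$ associated in \cite{MonGue08}
with the quadratic loss machine. We do not claim that the constant of
Theorem~\ref{th:sharp} is optimal. Finding the best constant, and carrying
Lemma~\ref{lem:key} over to the other M-SVMs, are natural next steps.

\end{document}
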